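# Learning in Large Populations With Dynamic Payoffs: Counterclockwise Dissipativity Is Necessary, Even for a Known Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counterclockwise dissipativity (CCW) of a payoff mechanism is sufficient for a large population to learn Nash equilibria under every well-behaved rule. We prove a converse. Consider a nonlinear mechanism with fading memory and at least four strategies, and fix any one well-behaved rule. If the mechanism is not CCW, then adding a positive multiple of it to a suitable potential game makes that rule cycle at a suitable revision rate. For the Smith and Brown–von Neumann–Nash rules, and their hybrids with the replicator rule, learning fails from an open set of histories and despite small disturbances. As an application, we determine all averaging kernels that guarantee learning with nonlinear anticipatory payoffs, and we give each a Bregman-type Lyapunov functional. A congestion toll computed from a moving average shows that learning can fail although every linearization is negative imaginary.

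## I. Introduction

In a population game [3], many agents revise their strategies according to a learning rule, and a payoff mechanism converts their aggregate behavior into payoffs. If the mechanism is a potential game, every well-behaved rule drives the population to the Nash equilibria set [4]. Actual mechanisms also have memory, because tolls are computed from past measurements and agents act on forecasts. We ask which dynamics can be added to potential games without losing this guarantee.

### A. Sufficient Conditions and What They Leave Open

Two sufficient conditions for learning under dynamic payoffs are in use. The $\delta$-passivity approach [6], [7] extends contractive games [5] and restricts the rule. Counterclockwise dissipativity, due to Angeli [8], was brought to population games by Martins, Certório and Hankins [2]; see also [9]. They proved that CCW mechanisms guarantee learning for all well-behaved rules, and that a memoryless mechanism is CCW exactly when it is a potential game. Jeng and Martins [1] then obtained rule-independent Lyapunov functions from CCW storage functions. They also found a Bregman storage for anticipatory payoffs with first-order smoothing.

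These results do not say whether a weaker condition would do, or how much could be gained by knowing the rule. The closest converse results address other questions. Those for passive systems [10] and linear negative imaginary systems [11] are free to choose the dynamic system on the other side of the loop. The one in [12] concerns local stability of higher-order replicator dynamics in contractive games. In our problem the rule is prescribed, both systems are nonlinear, and only a static potential and two scalars may be chosen.

### B. Objective, Contributions and Organization

Our main result, Theorem 1, shows that CCW mechanisms form the largest convex cone that contains the potential games and on which even one well-behaved rule learns at all revision rates. On this cone all well-behaved rules learn, so rule independence costs nothing. Theorem 2 shows that, for the most commonly used rules, the failure outside the cone is robust. Theorem 3 applies the converse to the anticipatory mechanisms of [1] and identifies all admissible averaging kernels.

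**Paper structure.** §II states the problem and §III reduces CCW to periodic inputs. The converse is proved in §IV and its robust version in §V. Anticipatory payoffs are treated in §VI, an example follows in §VII, and §VIII concludes.

**Notation.** A prime denotes transposition, a dot denotes the derivative of a function of one variable, and $[a]_+:=\max\{a,0\}$. Norms are Euclidean, $\mathbf 1$ is the all-ones vector, and $\oint$ is the time integral over one period.

## II. Framework and Problem Formulation

The population state lies in the probability simplex $\mathbb X\subset\mathbb R^n$. Its relative interior is $\mathbb X^\circ$ and its tangent space is $\mathbb{TX}:=\{v\mid\mathbf 1'v=0\}$. The best responses to a payoff vector $p$ form the set $\mathbb B(p):=\arg\max_{z\in\mathbb X}z'p$.

### A. Rules and Evolutionary Dynamics

A rule is a locally Lipschitz map $\mathcal T:\mathbb X\times\mathbb R^n\to\mathbb R^{n\times n}_{\ge0}$ of switching rates. It generates the dynamics

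$$\dot x=\mathcal V(x,p),\qquad \mathcal V_i(x,p):=\sum_j\big(x_j\mathcal T_{ji}(x,p)-x_i\mathcal T_{ij}(x,p)\big),\tag{EDM}$$

which leave $\mathbb X$ invariant. For $\beta>0$, the rule $\beta\mathcal T$ describes the same behavior at a different revision rate.

**Definition 1 (Well-behaved rule).** Let $\rho(x,p):=p'\mathcal V(x,p)$. The rule is well-behaved if $\mathcal V(x,p)\ne0$ implies $\rho(x,p)>0$, and $\mathcal V(x,p)=0$ holds exactly when $x\in\mathbb B(p)$.

In particular, $\rho(x,u)>0$ for $x\in\mathbb X^\circ$ and $u\in\mathbb{TX}\setminus\{0\}$. With $\hat p_j:=p_j-x'p$, the Smith, Brown–von Neumann–Nash (BNN) and replicator rules have rates $[p_j-p_i]_+$, $[\hat p_j]_+$ and $x_j[p_j-p_i]_+$. Any conic combination with positive weight on one of the first two is well-behaved [2].

### B. Payoff Mechanisms With Fading Memory

Let $\mathscr X$ be the set of Lipschitz maps $x:\mathbb R\to\mathbb X$. The history at time $t$ is $x^t(\tau):=x(t-\tau)$ for $\tau\ge0$. A payoff mechanism is a functional $\mathcal H$ of continuous histories, with output $p_x(t):=\mathcal H(x^t)$. Throughout, we impose a Lipschitz form of fading memory [13].

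**Assumption 1.** There is a Borel measure $\mu$ on $[0,\infty)$, of finite mass $|\mu|$, such that

$$\|\mathcal H(\phi)-\mathcal H(\psi)\|\le\int\|\phi(\tau)-\psi(\tau)\|\,\mu(d\tau).\tag{1}$$

We say that $\mathcal H$ has *finite mean lag* if $\mu$ can be chosen with $\int\tau\,\mu(d\tau)<\infty$. Examples include Lipschitz games, delayed games, stable finite-dimensional linear systems, and Lipschitz state-space models that contract uniformly in their internal state.

By (1), $\mathcal H$ is bounded and maps $\Lambda$-Lipschitz inputs to $|\mu|\Lambda$-Lipschitz outputs. Its feedback interconnection with (EDM) has a unique solution $x\in\mathscr X$ for each Lipschitz history. The *stationary game* $\mathcal F_{\mathcal H}(z)$ is the value of $\mathcal H$ at the constant history $z$. By dominated convergence, $\dot x(t)\to0$ implies $p_x(t)-\mathcal F_{\mathcal H}(x(t))\to0$.

A *potential game* is a memoryless mechanism $\mathcal F=\nabla f$, where $f$ has a Lipschitz gradient near $\mathbb X$. The Nash equilibria of a game form the set $\mathbb{NE}(\mathcal F):=\{x\mid x\in\mathbb B(\mathcal F(x))\}$.

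### C. Problem Formulation

Following [1], [2], we say that a rule *learns* under $\mathcal H$ if every closed-loop solution satisfies

$$\lim_{t\to\infty}\|\dot x(t)\|=0,\qquad\lim_{t\to\infty}\operatorname{dist}\big(x(t),\mathbb{NE}(\mathcal F_{\mathcal H})\big)=0.\tag{2}$$

We want to characterize those $\mathcal H$ for which learning holds under $\mathcal F+k\mathcal H$ for every potential game $\mathcal F$ and gain $k>0$. We consider both an unknown rule and a rule known up to its revision rate.

## III. CCW and Periodic Inputs

**Definition 2 (CCW).** The mechanism $\mathcal H$ is CCW if $\int_0^Tp_x'\dot x\,dt$ is bounded above, uniformly over $T>0$ and over all $x\in\mathscr X$ that are constant on $(-\infty,0]$.

Since $p_x'x$ is bounded, integration by parts shows that this is the notion in [1], [2] for a mechanism started at rest. We recall the convergence argument of [2].

**Lemma 1.** For a well-behaved rule, any closed-loop solution with $\sup_T\int_0^Tp_x'\dot x\,dt<\infty$ satisfies (2).

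**Proof.** The function $\rho(x,p_x)=p_x'\dot x$ is nonnegative, Lipschitz and integrable, so it tends to zero. Every limit point $(z,p)$ of $(x,p_x)$ therefore has $\mathcal V(z,p)=0$ and $z\in\mathbb B(p)$. Hence $\dot x\to0$, and then $p=\mathcal F_{\mathcal H}(z)$. $\square$

The *work* of a $T$-periodic $x\in\mathscr X$ is $W(x):=\oint p_x'\dot x$. If $x$ and $\xi$ are $T$-periodic and $\Lambda$-Lipschitz, then

$$|W(x)-W(\xi)|=\Big|\oint(p_x-p_\xi)'\dot x-\oint\dot p_\xi'(x-\xi)\Big|\le2T|\mu|\Lambda\sup\|x-\xi\|.\tag{3}$$

A *loop* is a $T$-periodic $C^1$ curve in $\mathbb X^\circ$ that has nonvanishing velocity and is injective on $[0,T)$. We use two theorems of Whitney.

- **(W1)** If $n\ge4$, every periodic $C^1$ curve in $\mathbb X^\circ$ is a $C^1$ limit of $C^\infty$ loops of the same period [15, Ch. 2].
- **(W2)** Let $E\subset\mathbb R^n$ be compact and $v:E\to\mathbb R^n$ be Lipschitz. If $f:E\to\mathbb R$ satisfies $|f(y)-f(z)-v(z)'(y-z)|\le C\|y-z\|^2$ on $E$, then $f$ extends to $\mathbb R^n$ with a Lipschitz gradient equal to $v$ on $E$ [16, Ch. VI].

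The next lemma identifies CCW with cyclo-dissipativity in the sense of [14].

**Lemma 2.** The mechanism $\mathcal H$ is CCW if and only if $W(x)\le0$ for every periodic $x\in\mathscr X$. If it is not CCW and $n\ge4$, then some $C^\infty$ loop has positive work.

**Proof.** Suppose $W(x)>0$, and apply $x$ from time $0$ after resting at $x(0)$. By (1), the work done in successive periods tends to $W(x)$, so $\mathcal H$ is not CCW.

Conversely, suppose $W\le0$, and take $x$ and $T$ as in Definition 2. Form a periodic input that follows $x$ on $[0,T]$, returns to $x(0)$ along a segment, and rests there for a time $S$. On $[0,T]$ its output is within $\sqrt2\,\mu((S,\infty))$ of $p_x$. The segment contributes at least $-\sqrt2\sup\|\mathcal H\|$ to the work. Letting $S\to\infty$ gives $\int_0^Tp_x'\dot x\,dt\le\sqrt2\sup\|\mathcal H\|$.

For the last claim, take a periodic input with positive work, shrink it slightly towards the barycenter, mollify it, and apply (W1). The work stays positive by (3). $\square$

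## IV. From One Rule to CCW

To turn a loop with positive work into a solution, we first make the given rule follow it. The map $p\mapsto\mathcal V(x,p)$ need not have a continuous right inverse, so we settle for approximate tracking. The tracking trajectory must not cross itself, because its payoffs will be realized as a function of position.

### A. Every Well-Behaved Rule Can Follow a Loop

**Lemma 3.** Let $\mathcal T$ be well-behaved and let $\xi$ be a loop of period $T$. There are $\beta,\Lambda>0$ with the following property. For every $\epsilon>0$, there are a loop $x$ and a Lipschitz signal $u$, both of period $T$, such that

$$\dot x=\beta\mathcal V(x,u),\qquad\|x-\xi\|\le\epsilon,\qquad\|\dot x\|\le\Lambda.$$

**Proof.** Let $\mathbb K\subset\mathbb X^\circ$ be a compact neighborhood of the image of $\xi$, and let $\mathbb D$ be the closed unit ball of $\mathbb{TX}$. Choose $\beta$ so that $V:=\beta\mathcal V$ satisfies

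$$u'V(x,u)\ge1+\max\|\dot\xi\|\qquad\text{for }x\in\mathbb K,\ u\in\mathbb D,\ \|u\|=1.\tag{4}$$

Let $\Lambda:=\max_{\mathbb X\times\mathbb D}\|V\|$, which exceeds $\max\|\dot\xi\|$. For a large integer $N$, put $h:=T/N$ and $t_j:=jh$. Below, $o(1)$ refers to $N\to\infty$, uniformly in all other variables.

*Interpolation.* Given $U=(u_j)\in\mathbb D^N$, indexed modulo $N$, define for $0\le r\le h$

$$u(t_j+r):=(1-\chi(r))u_{j-1}+\chi(r)u_j,\qquad\chi(r):=\Big[1+\frac{\log(r/h)}N\Big]_+,\quad\chi(0):=0.$$

The function $\chi$ vanishes on $[0,he^{-N}]$ and $\chi(h)=1$, so $u$ is Lipschitz and periodic. On each cell $[t_j,t_{j+1}]$, let $x$ solve $\dot x=V(x,u)$ from $x(t_j)=\xi(t_j)$. Then $\|x-\xi\|\le2\Lambda h$, so $x$ stays in $\mathbb K$ for large $N$. Since $\chi(r)-\chi(r/N)\le(\log N)/N$, we have

$$\dot x(s)=\dot x(t)+o(1)\qquad\text{whenever }t_j+\frac{t-t_j}N\le s\le t\le t_{j+1}.\tag{5}$$

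*Closing the trajectory.* Let $\Phi_j(U):=\big(x(t_{j+1}^-)-\xi(t_{j+1})\big)/h$. It is continuous in $U$, and (5) with $t=t_{j+1}$ gives

$$\Phi_j(U)=V(\xi(t_j),u_j)-\dot\xi(t_j)+o(1).\tag{6}$$

By (4), for large $N$ we have $u_j'\Phi_j(U)>0$ whenever $\|u_j\|=1$.

Let $\Pi$ be the projection onto $\mathbb D$. By Brouwer's theorem, the map $U\mapsto\big(\Pi(u_j-\Phi_j(U))\big)_j$ has a fixed point. There, $\Phi_j\neq0$ would force $\|u_j\|=1$ and $u_j'\Phi_j<0$. Hence all $\Phi_j$ vanish, and the pieces join into a periodic $C^1$ solution $x$.

*Two lower bounds.* By (6), $V(\xi(t_j),u_j)=\dot\xi(t_j)+o(1)$, which is bounded away from zero. Definition 1 and compactness then bound $u_j'\dot\xi(t_j)$ below by a positive constant. Each $u(t)$ is a convex combination of two consecutive $u_j$, and $\dot\xi$ is uniformly continuous. So there are $c,\delta>0$, independent of large $N$, with

$$u(t)'\dot\xi(s)\ge c\quad\text{for }|t-s|\le\delta.\tag{7}$$

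In particular $\|u(t)\|\ge c/\Lambda$. After decreasing $c$, compactness also gives

$$u(t)'\dot x(t)\ge c.\tag{8}$$

Thus the velocity of $x$ never vanishes.

*Injectivity.* Fix $t\in(t_j,t_{j+1}]$ and split its past into the blocks $[t_j,t],[t_{j-1},t_j],\dots$. Call a time exceptional if it lies in the earliest fraction $1/N$ of its block.

Let $s$ be nonexceptional. In the block $[t_j,t]$ we have $\dot x(s)=\dot x(t)+o(1)$ by (5). In the other blocks $\dot x(s)=\dot\xi(s)+o(1)$ by (5) and (6). By (7) and (8), it follows that $u(t)'\dot x(s)\ge c-o(1)$ if $s\ge t-\delta$.

Any interval $[s,t]$ consists of whole blocks and a terminal piece of one block. Exceptional times therefore fill at most a fraction $1/N$ of it. For $0<t-s\le\delta$ and large $N$,

$$u(t)'\big(x(t)-x(s)\big)\ge(t-s)\Big[\big(1-\tfrac1N\big)\big(c-o(1)\big)-\tfrac\Lambda N\Big]>0.$$

Times at circular distance at least $\delta$ have uniformly separated images under $\xi$, hence also under $x$ for large $N$. So $x$ is a loop. $\square$

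### B. Realizing Payoffs by a Potential Game

**Lemma 4.** Let $x$ be a loop and $v$ a Lipschitz signal of the same period with $\oint v'\dot x=0$. Then some potential game satisfies $\mathcal F(x(t))=v(t)$ for all $t$.

**Proof.** The function $f(x(t)):=\int_0^tv'\dot x\,dr$ is well defined on the image of $x$. Moreover,

$$\big|f(x(t))-f(x(s))-v(s)'(x(t)-x(s))\big|=\Big|\int_s^t(v(r)-v(s))'\dot x(r)\,dr\Big|\le C|t-s|^2.$$

Since $x$ is a $C^1$ embedding of a circle, $|t-s|\le C\|x(t)-x(s)\|$ whenever $|t-s|\le T/2$. Hence (W2) applies. $\square$

### C. The Converse Theorem

**Theorem 1.** Let $n\ge4$, let $\mathcal H$ have finite mean lag, and let $\mathcal T^0$ be any well-behaved rule. The following are equivalent:

- **(a)** $\mathcal H$ is CCW;
- **(b)** every well-behaved rule learns under $\mathcal F+k\mathcal H$, for every potential game $\mathcal F$ and $k>0$;
- **(c)** the interconnection of $\beta\mathcal T^0$ with $\mathcal F+k\mathcal H$ has no nonconstant periodic solution, for every potential game $\mathcal F$ and $\beta,k>0$.

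The implication (c) ⇒ (a) holds without the finite mean lag.

**Proof.** (a) ⇒ (b). Let $x$ be a closed-loop solution, and let $\bar x$ agree with $x$ for $t\ge0$ and be constant before. By (1), $\|\mathcal H(x^t)-\mathcal H(\bar x^t)\|\le\sqrt2\,\mu((t,\infty))$, which is integrable. Since $\dot x$ is bounded, (a) bounds $\int_0^T\mathcal H(x^t)'\dot x\,dt$ above. The potential game contributes $f(x(T))-f(x(0))$, so Lemma 1 applies.

(b) ⇒ (c). A nonconstant periodic solution violates (2).

(c) ⇒ (a). Suppose $\mathcal H$ is not CCW. Lemma 2 gives a loop $\xi$ with $W(\xi)>0$. Apply Lemma 3 to $\mathcal T^0$, with $\epsilon$ so small that $W(x)>0$ by (3). Since $\dot x$ never vanishes, $u'\dot x>0$, and so

$$k:=\frac{\oint u'\dot x}{W(x)}>0.$$

The signal $v(t):=u(t)-k\mathcal H(x^t)$ satisfies $\oint v'\dot x=0$. Lemma 4 provides a potential game with $\mathcal F(x(t))+k\mathcal H(x^t)=u(t)$. Thus the loop $x$ is a closed-loop solution, and (c) fails. $\square$

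**Remark 1 (Maximality).** Among mechanisms with finite mean lag, the CCW ones form a convex cone containing the potential games. Suppose another convex cone contains the potential games, and one well-behaved rule learns at all revision rates under each of its members. By Theorem 1, that cone consists of CCW mechanisms.

**Remark 2 (Hypotheses).** Nonconcave potentials must be allowed in (c). Smith's rule learns in every smooth contractive game [5], including the sum of a smooth concave potential game and a nonpotential zero-sum game. A mechanism with $n\le3$ falls under Theorem 1 once a strategy is split into copies that the mechanism treats alike, since splitting does not change the work.

## V. Robust Failure Under Standard Rules

The periodic solution in Theorem 1 could be unstable. We now show that, for the rules used most often, failure occurs on an open set of histories.

**Definition 3 (Standard rule).** A well-behaved rule is standard if $\mathcal V(x,\lambda p+c\mathbf 1)=\lambda\mathcal V(x,p)$ for $\lambda\ge0$ and $c\in\mathbb R$, and

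$$(p-u)'\big(\mathcal V(x,p)-\mathcal V(x,u)\big)\ge0\quad\text{for all }x,p,u.\tag{9}$$

For the Smith, BNN and replicator rules, $\mathcal V$ is the gradient in $p$ of the convex functions $\frac12\sum_{i,j}x_i[p_j-p_i]_+^2$, $\frac12\sum_j[\hat p_j]_+^2$ and $\frac12\sum_jx_j\hat p_j^2$. All their well-behaved conic combinations are therefore standard.

**Theorem 2.** Let $n\ge4$, let $\mathcal T$ be standard, and let $\mathcal H$ have finite mean lag and not be CCW. There are $k,\delta>0$, a $C^\infty$ potential game $\mathcal F$ and a loop $\gamma$ with the following property. Under $\mathcal F+k\mathcal H$, every solution with $\sup_{t\le0}\|x(t)-\gamma(t)\|\le\delta$ circulates forever in a tube around $\gamma$ and violates both limits in (2). This remains true if any continuous disturbance of norm at most $\delta$ is added to the payoffs.

A steep potential keeps the state near a loop, but it does not control the timing. Timing errors change the payoffs through the memory, and this changes the timing again. We break this feedback by making the loop advance and retreat rapidly, so that its mean speed is insensitive to payoff errors to first order.

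**Proof.** Take a smooth loop $\xi$ of period $T$ with $W(\xi)>0$, and a compact neighborhood $\mathbb K\subset\mathbb X^\circ$ of its image. The constants $c$ and $C$ depend only on $\mathcal T$, $\mathcal H$ and $\xi$. We will choose a small $\eta$, then a large $N$, and then a large $K$.

*Step 1: Resistance.* For $x\in\mathbb K$ and $u\in\mathbb{TX}$, homogeneity gives

$$\rho(x,u)\ge c\|u\|^2,\qquad\|\mathcal V(x,u)\|\le C\|u\|.\tag{10}$$

By Brouwer's theorem, applied as in Lemma 3, each nonzero $v\in\mathbb{TX}$ equals $\mathcal V(x,P)$ for some $P\in\mathbb{TX}$. Set $R(x,v):=P'v>0$.

If two choices $P_1,P_2$ give values $R_1,R_2$, then (9) applied to $P_1$ and $\lambda P_2$ yields $(R_1-\lambda R_2)(1-\lambda)\ge0$ for all $\lambda\ge0$. Hence $R_1=R_2$, and $R$ is well defined. It is continuous because $\|P\|\le\|v\|/c$ and $\mathcal V$ is continuous. Also, $R(x,\lambda v)=\lambda^2R(x,v)$ for $\lambda>0$.

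*Step 2: The loop.* Let $R_\pm:=R(\xi,\pm\dot\xi)$, let $\sigma>1$ solve $\sigma(\sigma-1)=2R_-/R_+$, and put $\alpha:=2/(\sigma+1)$. Then

$$\alpha\sigma-(1-\alpha)=1,\qquad\frac{\alpha}{\sigma R_+}-\frac{1-\alpha}{R_-}=0.\tag{11}$$

Divide the period into $N$ equal cells and freeze $\sigma,\alpha$ at the start of each. During the fraction $\alpha$ of a cell, run forward along $\xi$ at $\sigma$ times its speed. During the rest, run backward at its own speed. By the first identity in (11), this curve meets $\xi$ at the ends of every cell.

Smooth the finitely many jumps of its velocity on very short intervals, avoiding a fixed ball around zero. Subtract the mean of the new velocity, which is arbitrarily small, then integrate and apply (W1). This gives smooth loops $\gamma=\gamma_N$ that converge uniformly to $\xi$, with $c\le\|\dot\gamma\|\le C$.

Write $R(\theta):=R(\gamma(\theta),\dot\gamma(\theta))$ and $Z:=\dot\gamma/R$, so that $\|Z\|\le C$. By the second identity in (11), the integral of $Z$ over a cell is $o(1/N)$, provided the modifications are small enough. Hence

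$$\sup_{|\theta_1-\theta_0|\le2}\Big\|\int_{\theta_0}^{\theta_1}Z\,d\theta\Big\|\to0\quad\text{as }N\to\infty.\tag{12}$$

*Step 3: The game.* By (3), $k:=\oint R/W(\gamma)$ lies in $(0,C]$ for large $N$. The $C^1$ function

$$\varphi(\theta):=\int_0^\theta\big(R-k\,p_\gamma'\dot\gamma\big)\,dr$$

is periodic. Let $\varphi_K$ be smooth periodic functions converging to $\varphi$ in $C^1$ as $K\to\infty$. In a tubular neighborhood of $\gamma$ in $\mathbb X$, write $x=\gamma(\theta)+z$ with $z\perp\dot\gamma(\theta)$. On a smaller tube, independent of $K$, define

$$f(x):=\varphi_K(\theta)-\tfrac K2\|z\|^2.$$

Extend $f$ smoothly, constant in the direction $\mathbf 1$, and let $\mathcal F:=\nabla f$ and $\delta:=1/K$.

The closed-loop payoff is $p=b-Kz$. Here $b$ is the sum of $\dot\varphi_K(\theta)\nabla\theta$, $k\mathcal H(x^t)$ and the disturbance. Close to the loop we have $\|\nabla\theta\|\le C$, and so $\|b\|\le C$. Moreover,

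$$\tfrac d{dt}\tfrac K2\|z\|^2=b'\dot x-p'\dot x.\tag{13}$$

By (10), this is negative when $K\|z\|$ equals a large enough constant $C_1\ge1$. For large $K$, the solutions in the theorem therefore satisfy $K\|z\|\le C_1$, $\|\dot x\|\le C$ and $|\dot\theta|\le C$ for all $t\ge0$.

Lift $\theta$ to $\mathbb R$, and extend it to $t<0$ by $\theta(t):=\theta(0)+t$. Put

$$\bar x(t):=\gamma(\theta(t)),\qquad e(t):=k\big(\mathcal H(\bar x^t)-p_\gamma(\theta(t))\big).$$

Then $e$ is $C$-Lipschitz and $e(0)=0$. As $K\to\infty$, uniformly over solutions and times, $x-\bar x\to0$ and

$$b=\dot\varphi(\theta)\,\dot\gamma/\|\dot\gamma\|^2+kp_\gamma(\theta)+e+o(1).\tag{14}$$

*Step 4: Timing.* We claim that, for small $\eta$, large $N$ and then large $K$,

$$|\theta(t)-\theta(s)-(t-s)|\le C\eta^2\tag{15}$$

whenever $0\le s\le t\le s+1$ and $\|e\|\le\eta$ on $[s,t]$.

Fix $N$ and consider any sequence of such solution segments with $K\to\infty$. Shift time, and shift $\theta$ by multiples of $T$. Along a subsequence, $\theta,e,x,b$ converge uniformly, while $\dot x$ and $Kz$ converge weakly. We keep the same symbols for the limits.

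In the limit $\dot x=\dot\theta\,\dot\gamma(\theta)$, and $p-b$ is orthogonal to $\dot\gamma(\theta)$. Since $K\|z\|^2\to0$ uniformly, (13) shows that the products $p'\dot x$ converge weakly to $b'\dot x=p'\dot x$. As in Minty's argument [17], (9) thus passes to the limit. For almost every time and all $u$,

$$(p-u)'\big(\dot x-\mathcal V(x,u)\big)\ge0.$$

Choose $u=\lambda P$, where $\mathcal V(x,P)=\dot\gamma(\theta)$. By (14), $p'\dot\gamma=R\,(1+Z'e)$, so

$$(1+Z'e-\lambda)(\dot\theta-\lambda)\ge0\quad\text{for all }\lambda\ge0.$$

For small $\eta$ we have $|Z'e|\le1/2$, and therefore $\dot\theta=1+Z(\theta)'e$. Consequently,

$$\theta(t)-\theta(s)-(t-s)=\int_s^te'Z(\theta)\,\dot\theta\,dr-\int_s^t(Z'e)^2\,dr.$$

The last integral is at most $C\eta^2$. Integration by parts, (12) and the Lipschitz bound on $e$ show that the first is at most $\eta^2$ in modulus for large $N$, uniformly over all limits. Every limit thus satisfies (15). After enlarging $C$ by one, (15) holds for all large $K$, since otherwise a sequence of violations would have a violating limit.

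*Step 5: Closing the estimate.* Suppose $\|e\|\le\eta$ on $[0,t]$. Summing (15) gives $|\theta(t)-\theta(t-\tau)-\tau|\le C\eta^2(1+\tau)$ for every $\tau\ge0$. By (1),

$$\|e(t)\|\le C\eta^2\int(1+\tau)\,\mu(d\tau)\le\eta/2,$$

provided $\eta$ was chosen small enough. As $e(0)=0$, the bound $\|e\|\le\eta$ holds forever. By (15), $\theta$ then advances by at least $1/2$ in each unit of time, and $\dot x\not\to0$.

*Step 6: Distance from equilibrium.* At $x=\gamma(\theta)+z$, the term $Kz$ does not contribute to $(\mathcal F+k\mathcal F_{\mathcal H})(x)'\dot\gamma(\theta)$. As $K\to\infty$ and $z\to0$, this inner product tends to

$$R+k\big(\mathcal F_{\mathcal H}(\gamma)-p_\gamma\big)'\dot\gamma.$$

Within one cell the vector in parentheses varies by $O(1/N)$, while $\dot\gamma$ reverses direction up to an error that vanishes as $N\to\infty$. Since $R\ge c$, the expression is positive at some $\theta_0$ for large $N$. An interior equilibrium has equal payoffs, so a ball around $\gamma(\theta_0)$, independent of large $K$, contains no equilibrium. The solution passes within $C_1/K$ of its center on every revolution. $\square$

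## VI. Anticipatory Action With General Smoothing

Let $m$ be a probability measure on $[0,\infty)$, called the kernel, with Laplace transform $M(s):=\int e^{-s\tau}m(d\tau)$. Let $\mathcal F=\nabla f$ and $G=\nabla g$ be potential games, with $g$ concave on $\mathbb X$. We consider

$$q(t)=(m*x)(t):=\int x(t-\tau)\,m(d\tau),\qquad p=\mathcal F(x)+G(x)-G(q).\tag{APM}$$

This mechanism satisfies Assumption 1 and has stationary game $\mathcal F$. An exponential kernel gives the mechanism of [1] with a constant smoothing rate.

**Definition 4 (Pollaczek–Khinchine kernel).** The kernel $m$ is PK if, for $s>0$,

$$\frac1{M(s)}=1+as+\int_0^\infty(1-e^{-s\tau})\,w(\tau)\,d\tau,\tag{16}$$

where $a\ge0$ and $w\ge0$ is nonincreasing with $\int\min\{1,\tau\}w(\tau)\,d\tau<\infty$.

Formula (16) is the Pollaczek–Khinchine formula for the stationary workload of a Lévy-driven queue [18]. We write $w(\tau)=\nu((\tau,\infty))$ for a measure $\nu$. Exponential kernels have $w=0$.

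### A. A Bregman Functional for Every PK Kernel

For a PK kernel, $q=m*x$ satisfies, almost everywhere,

$$x(t)=q(t)+a\dot q(t)+\int_0^\infty\big(q(t)-q(t-\tau)\big)w(\tau)\,d\tau.\tag{17}$$

Indeed, (16) extends to the imaginary axis, so (17) holds for Schwartz functions by Fourier transformation. Convolving both sides with test functions extends it to $x\in\mathscr X$.

Let $\mathcal B(y,z):=g(z)-g(y)+G(z)'(y-z)$ be the Bregman divergence of $-g$. It satisfies $0\le\mathcal B(y,z)\le C\|y-z\|^2$. Define

$$\mathcal L(t):=\max_{\mathbb X}f-f(x(t))+\mathcal B(x(t),q(t))+\int_0^\infty\mathcal B\big(q(t-\tau),q(t)\big)w(\tau)\,d\tau.$$

For $w=0$ this is the Lyapunov function of [1]. Our treatment of the integral term adapts a classical convexity identity for Volterra equations [19].

**Proposition 1.** If $m$ is PK and $x\in\mathscr X$, then $\mathcal L$ is nonnegative and Lipschitz, and $\dot{\mathcal L}\le-p'\dot x$ almost everywhere.

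**Proof.** Let $\Gamma(t):=G(q(t))$ and $B(t,\tau):=\mathcal B(q(t-\tau),q(t))$. Almost everywhere,

$$\tfrac d{dt}\mathcal B(x,q)=-\big(G(x)-G(q)\big)'\dot x+\dot\Gamma'(x-q),$$

$$\partial_\tau B=\big(\Gamma(t-\tau)-\Gamma(t)\big)'\dot q(t-\tau),\qquad\partial_tB=-\partial_\tau B-\dot\Gamma(t)'\big(q(t)-q(t-\tau)\big).$$

The function $B$ and both partial derivatives are $O(\min\{1,\tau\})$. We may therefore differentiate under the integral. Fubini's theorem and $B(t,0)=0$ give $\int\partial_\tau B\,w\,d\tau=\int B\,d\nu$. Adding the terms and using (17),

$$\dot{\mathcal L}=-p'\dot x+a\,\dot\Gamma'\dot q-\int B(t,\tau)\,\nu(d\tau).$$

Concavity of $g$ gives $\dot\Gamma'\dot q\le0$ and $B\ge0$. $\square$

In particular, $\max f-f(x(t))\le\mathcal L(0)$ for $t\ge0$ along every closed-loop solution of every well-behaved rule.

### B. No Other Kernel Is Admissible

The next lemma is related to the description of multipliers for monotone nonlinearities in [20], [21].

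**Lemma 5.** If $\oint e^{m*y}\,\dot y\le0$ for every real periodic trigonometric polynomial $y$, then $m$ is PK.

**Proof.** *No imaginary zeros.* Suppose $M(i\omega)=0$ with $\omega>0$. For a large integer $N$ we have $M(i\omega/N)\ne0$, so some sinusoid $y_0$ has $m*y_0=\cos(\omega t/N)$. Adding $c\sin\omega t$ to $y_0$ leaves $m*y_0$ unchanged. It adds $c\omega\oint e^{\cos(\omega t/N)}\cos\omega t$ to the integral in the hypothesis. Expanding the exponential shows that the last integral is positive, so a large $c$ gives a contradiction.

*A maximum principle.* Let $\Psi(\omega):=i\omega/M(i\omega)$, and let $\mathcal A$ multiply $e^{i\omega t}$ by $\Psi(\omega)$. The hypothesis says that $\oint e^q\mathcal Aq\le0$ for all real periodic trigonometric polynomials $q$.

Let $r\ge0$ be such a polynomial, of period $T$, with $r(0)=0$. Put $r_\epsilon:=r+\epsilon(1-\cos(2\pi t/T))$. Taking $q=-Sr_\epsilon$ gives $\oint e^{-Sr_\epsilon}\mathcal Ar_\epsilon\ge0$. As $S\to\infty$, the normalized weights $e^{-Sr_\epsilon}$ concentrate at $0$. Letting $\epsilon\to0$ afterwards yields $\mathcal Ar(0)\ge0$.

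Apply this to $r=|\sum_jc_je^{i\omega_jt}|^2$ with $\sum_jc_j=0$. We obtain $\sum_{j,l}c_j\bar c_l\Psi(\omega_j-\omega_l)\ge0$ for rational $\omega_j$, and for all real $\omega_j$ by continuity. The Lévy–Khinchine theorem [22, Ch. 4] states that a continuous Hermitian function with this property and $\Psi(0)=0$ has the form $\Psi(\omega)=\psi(i\omega)$, where

$$\psi(s)=bs+as^2+\int_{\mathbb R\setminus\{0\}}\big(e^{-s\tau}-1+s\tau1_{|\tau|\le1}\big)\nu(d\tau).$$

Here $b\in\mathbb R$, $a\ge0$, and $\nu$ is a nonnegative measure with $\int\min\{1,\tau^2\}\,d\nu<\infty$.

*Causality.* Let $\phi$ be a Schwartz function that vanishes on $(-\infty,0]$ and is positive elsewhere. Let $q=m*\phi$ and $\tau_0:=\min\operatorname{supp}m$. Fourier inversion gives

$$\dot\phi(t)=b\dot q(t)+a\ddot q(t)+\int\big(q(t-\tau)-q(t)+\tau1_{|\tau|\le1}\dot q(t)\big)\nu(d\tau).$$

The smooth function $q$ vanishes for $t\le\tau_0$ and is positive for $t>\tau_0$. Thus $\dot\phi(\tau_0)=\int q(\tau_0-\tau)\,\nu(d\tau)\ge0$. If $\tau_0>0$, we could choose $\phi$ with $\dot\phi(\tau_0)<0$. So $\tau_0=0$, and then $\dot\phi(0)=0$ forces $\nu((-\infty,0))=0$.

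*Normalization.* Now $\psi(s)M(s)-s$ is holomorphic in the right half-plane, continuous on its closure, and zero on the imaginary axis. It vanishes identically by Schwarz reflection. For $s>0$, therefore,

$$\frac1{M(s)}=b+as+\int_{(0,\infty)}\Big(\tau1_{\tau\le1}-\frac{1-e^{-s\tau}}s\Big)\nu(d\tau).$$

As $s\downarrow0$, the integral over $(0,1]$ is $O(s)$, and monotone convergence gives $b=1+\int_{(1,\infty)}\tau\,d\nu$. Substitute this value and use $\tau-(1-e^{-s\tau})/s=\int_0^\tau(1-e^{-sr})\,dr$. The result is (16) with $w(r)=\nu((r,\infty))$. Finiteness at $s=1$ gives the integrability of $w$. $\square$

A congestion game on $n$ parallel links has $\mathcal F_i(x)=-\ell_i(x_i)$ with nondecreasing latencies $\ell_i$. Its potential is concave. Choosing $g=kf$ in (APM) gives the congestion growth toll of [1].

**Lemma 6.** Let $n\ge4$ and $k>0$. Let $\ell$ be a smooth latency and $y$ a smooth $T$-periodic signal in $(0,1)$ with $\oint\ell(m*y)\,\dot y>0$. Then there are a parallel-link game, with $\ell_1=\ell$ and the other latencies affine of positive slope, and a well-behaved rule for which (APM) with $g=kf$ has an attracting nonconstant periodic solution.

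**Proof.** If $x_1=y$, the payoff of link 1 is $p_1=-(1+k)\ell(y)+k\ell(m*y)$. Hence $c:=T^{-1}\oint p_1\dot y>0$. First take $\ell_2\equiv A$ and $\ell_i\equiv0$ for $i\ge3$. Set

$$\xi_1:=y,\qquad\xi_2(t):=\frac{1-\max y}2+\frac1A\int_0^t(p_1\dot y-c)\,dr,$$

and share the remaining mass equally among the other links. For large $A$, the periodic curve $\xi$ lies in $\mathbb X^\circ$, and $p_\xi'\dot\xi\equiv c$. Positivity persists when we add small positive slopes to $\ell_2,\dots,\ell_n$ and use (W1) to make $\xi$ a smooth loop.

In tubular coordinates with a periodic normal frame, let $X(x)$ be the vector field $\dot\theta=1$, $\dot z=-z$. Choose a smooth cutoff $\chi(x,p)\in[0,1]$ that equals one near the curve $(\xi,p_\xi)$. Let it have compact support in the set where $x\in\mathbb X^\circ$ lies in the tube and $p'X(x)>0$. For large $C$,

$$\mathcal T_{ij}:=(1-\chi)[p_j-p_i]_++\chi\,\big(X_j(x)+Cx_j\big)$$

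is a rule, and $\mathcal V=(1-\chi)\mathcal V^{\rm Smith}+\chi X$. Where $\chi>0$ we have $\rho>0$ and $x\notin\mathbb B(p)$, so the rule is well-behaved.

Continue a history uniformly close to $\xi$ by the flow of $X$. It stays uniformly close to $\xi$, so $\chi=1$ along it by (1). It is therefore the closed-loop solution, and it converges to the orbit of $\xi$. $\square$

**Theorem 3.** Fix $n\ge4$, $k>0$ and a well-behaved rule $\mathcal T^0$. The following are equivalent:

- **(a)** $m$ is PK;
- **(b)** (APM) is CCW for all $f$ and all concave $g$;
- **(c)** every well-behaved rule learns under (APM), for all $f$ and all concave $g$;
- **(d)** $\beta\mathcal T^0$ learns under (APM), for all $\beta>0$, all $f$ and all concave $g$;
- **(e)** every well-behaved rule learns under (APM) with $g=kf$, in every game on $n$ parallel links whose latencies are smooth with positive derivative.

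**Proof.** Assume (a). Proposition 1 gives $\int_0^Tp'\dot x\,dt\le\mathcal L(0)$. For inputs starting at rest, $\mathcal L(0)\le\max f-\min f$, which proves (b). Lemma 1 proves (c), and (c) implies (d) and (e).

If (a) fails, Lemma 5 gives a trigonometric polynomial $y_0$ with $\oint e^{m*y_0}\dot y_0>0$. For large $A$, the signal $y:=\frac12+y_0/A$ and the latency $\ell(r):=e^{Ar}$ meet the hypotheses of Lemma 6, so (e) fails. With $g(x):=-\int_0^{x_1}\ell$, the term $G(x)-G(q)$ does positive work on any periodic input with $x_1=y$. Hence (b) fails by Lemma 2. Finally, (d) fails by the implication (c) ⇒ (a) of Theorem 1, since positive multiples of $g$ are concave. $\square$

**Remark 3 (Which filters qualify).** For a PK kernel with finite variance, expanding (16) at $s=0$ gives

$$\operatorname{variance}(m)=\operatorname{mean}(m)^2+\int_0^\infty\tau^2w(\tau)\,d\tau.$$

Thus the exponential kernel of [1] uniquely minimizes the variance among admissible kernels of a given mean. Pure delays, moving averages and cascades of two or more exponential filters have smaller variance, so they are all excluded.

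Finite convex combinations of exponential kernels are admissible. For these, $M$ has negative derivative between its poles, and its zeros $-z_l$ interlace the poles. Hence $1/M(s)=1+as+\sum_lb_ls/(s+z_l)$ with $a,b_l>0$, which is (16) with $w(\tau)=\sum_lb_lz_le^{-z_l\tau}$.

## VII. Congestion Game With a Moving-Average Toll

Suppose the congestion growth toll uses traffic counts averaged over a window. Choose the time unit so that the window has length $\pi$. The linearized toll has transfer function $(1-M(s))\nabla^2g$, and

$$\operatorname{Im}M(i\omega)=-\frac{1-\cos\pi\omega}{\pi\omega}\le0,\qquad\omega>0.$$

Its linearization at every population state is therefore negative imaginary, just as for exponential smoothing.

Give link 1 the quartic latency $\ell(r)=c_0+c_1r^4$, with $c_1>0$, that is customary in traffic assignment. Consider the flow

$$3y(t)=0.1+0.6(1-\sin2t)^2+\tfrac\pi{40}\cos t=1+\tfrac\pi{40}\cos t-1.2\sin2t-0.3\cos4t.$$

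The first expression shows that $0<y<1$. The window removes the frequencies 2 and 4, so $3(m*y)=1+\varepsilon\sin t$ with $\varepsilon=1/20$. Direct integration gives

$$\oint\ell(m*y)\,\dot y=\frac{c_1\pi\varepsilon^2}{3^5}\Big[7.2-2\pi-(1.5\pi-1.2)\varepsilon^2\Big]>0.$$

The toll is thus not CCW. By Lemma 6, for every toll gain, some well-behaved rule has an attracting cycle in a four-link network containing this link. By Theorem 2, adding a multiple of this toll to a suitable smooth potential game makes Smith's rule itself fail on an open set of histories.

Averaging the latencies instead of the counts repairs the design. For $\tilde p(t):=G(x(t))-\frac1\pi\int_{t-\pi}^tG(x(s))\,ds$, we have

$$\frac d{dt}\,\frac1\pi\int_{t-\pi}^t\mathcal B\big(x(t),x(s)\big)\,ds=-\tilde p'\dot x-\frac1\pi\mathcal B\big(x(t),x(t-\pi)\big).$$

This toll is CCW for every concave $g$.

## VIII. Conclusions

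For mechanisms with finite mean lag and at least four strategies, CCW is exactly the condition under which payoff dynamics can be added to all potential games without destroying learning. The condition is the same whether the rule is unknown or known up to its rate, and for standard rules its violation produces robust nonconvergence. For anticipatory payoffs it selects the Pollaczek–Khinchine kernels.

The converse concerns guarantees that hold across potential games and gains, so an individual closed loop may still converge without being CCW. We leave open whether Theorem 1 holds for $n\le3$ without splitting strategies, and whether Theorem 2 extends to all well-behaved rules.

## References

[1] T. Jeng and N. C. Martins, "Learning in large populations with anticipatory payoffs: Bregman meets Willems and Lyapunov," arXiv:2610.04086, 2026.

[2] N. C. Martins, J. Certório, and M. S. Hankins, "Counterclockwise dissipativity, potential games and evolutionary Nash equilibrium learning," arXiv:2408.00647.

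[3] W. H. Sandholm, *Population Games and Evolutionary Dynamics*. MIT Press, 2010.

[4] W. H. Sandholm, "Potential games with continuous player sets," *J. Econ. Theory*, vol. 97, 2001.

[5] J. Hofbauer and W. H. Sandholm, "Stable games and their dynamics," *J. Econ. Theory*, vol. 144, 2009.

[6] M. J. Fox and J. S. Shamma, "Population games, stable games, and passivity," *Games*, vol. 4, 2013.

[7] S. Park, N. C. Martins, and J. S. Shamma, "From population games to payoff dynamics models: A passivity-based approach," in *Proc. IEEE CDC*, 2019.

[8] D. Angeli, "Systems with counterclockwise input–output dynamics," *IEEE Trans. Autom. Control*, vol. 51, 2006.

[9] M. S. Hankins, J. Certório, T. Jeng, and N. C. Martins, "Nash equilibrium learning in large populations with first order payoff modifications," arXiv:2504.16222, 2025.

[10] S. Z. Khong and A. van der Schaft, "Converse passivity theorems," arXiv:1701.00249, 2017.

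[11] S. Z. Khong, D. Zhao, and A. Lanzon, "Converse negative imaginary theorems," arXiv:2306.02016, 2023.

[12] H. Abdelraouf, V. Gupta, and J. S. Shamma, "Stabilization limits of payoff-based higher-order replicator dynamics," arXiv:2608.15308, 2026.

[13] S. Boyd and L. O. Chua, "Fading memory and the problem of approximating nonlinear operators with Volterra series," *IEEE Trans. Circuits Syst.*, vol. 32, 1985.

[14] D. J. Hill and P. J. Moylan, "Dissipative dynamical systems: Basic input-output and state properties," *J. Franklin Inst.*, vol. 309, 1980.

[15] M. W. Hirsch, *Differential Topology*. Springer, 1976.

[16] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*. Princeton Univ. Press, 1970.

[17] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Math. J.*, vol. 29, 1962.

[18] K. Dębicki and M. Mandjes, *Queues and Lévy Fluctuation Theory*. Springer, 2015.

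[19] G. Gripenberg, S.-O. Londen, and O. Staffans, *Volterra Integral and Functional Equations*. Cambridge Univ. Press, 1990.

[20] J. C. Willems and R. W. Brockett, "Some new rearrangement inequalities having application in stability analysis," *IEEE Trans. Autom. Control*, vol. 13, 1968.

[21] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, 1968.

[22] R. L. Schilling, R. Song, and Z. Vondraček, *Bernstein Functions: Theory and Applications*, 2nd ed. De Gruyter, 2012.
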